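\documentclass[11pt,oneside]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\RR{\mathbb{R}}
\def\EE{\mathbb{E}}
\def\That{\widehat{T}}
\def\KL{\mathrm{KL}}
\def\ee{\mathcal{E}}
\def\leak{\mathcal{L}}
\def\subheading#1{\par\medskip\noindent{\bf #1}\newline}

\begin{document}

\begin{center}
{\large\bf Exponential weights that attain the minimax rate\\ and can be sampled in polynomial time}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
In sparse linear regression, exponential weights attain the minimax rate $s\log p$. When $p$ is much larger than $n$, the known polynomial time samplers for such weights need either a condition of beta-min type or a nearly orthogonal design.

This paper constructs a prior, adapted to the design but independent of the response, that needs neither. Under a sparse eigenvalue condition with any fixed condition number, its posterior contracts at the minimax rate and can be sampled by means of $O(\log p)$ draws from strongly log-concave distributions. The result covers every sparse signal if the Gram matrix is approximately sparse, or if $\log s\le\sqrt{\log p}$. Without either restriction it covers all signals of moderate size.
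\end{abstract}

\section{Introduction}\label{intro}

Suppose $Y=X\theta+\epsilon$, where $X$ is a known $n\times p$ matrix, $\epsilon\sim N(0,I_n)$, and the support $T$ of $\theta$ has at most $s$ elements, with $1\le s\le p$. A prior $\mu$ on $\RR^p$ defines the exponential weights, or posterior,
\begin{equation}\label{pi}
\pi(db)\propto \exp\left(-\tfrac12\|Y-Xb\|^2\right)\mu(db).
\end{equation}
The aggregation estimator is $X\bar b$, where $\bar b$ is the mean of $\pi$. Suitable weights give a squared prediction error of order $s\log p$ (Rigollet and Tsybakov 2012; Castillo, Schmidt-Hieber and van der Vaart 2015). That rate is minimax when $s\le p^{1-c}$ (Raskutti, Wainwright and Yu 2011). If the sparse eigenvalues of $X^TX$ are bounded above and below, the lasso attains the rate in polynomial time, whatever the sizes of the nonzero $\theta_j$. Can exponential weights do the same?

Yang, Wainwright and Jordan (2016) (= YWJ) proved rapid mixing for a Metropolis-Hastings chain on the set of models. Pollard and Yang (2019) (= PY) obtained a faster chain for an aggregation estimator by using a preliminary estimate $\That$ of $T$. Both papers allow correlated columns, but both exclude coefficients near the detection threshold, so that the weights concentrate on one model. The same is true of the later work of Zhou et al.\ (2022). PY impose the exclusion through a lower bound on $\min_{j\in T}|\theta_j|$, known as a beta-min condition.

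A second line of work lets the posterior spread over many models. Montanari and Wu (2024) need $n$ to grow at least linearly with $p$. Kumar, Sarkar, Tian and Zhu (2025, 2026) and Lee, Xu and Chi (2026) sample spike-and-slab posteriors with $n$ of order $s^3$, $s^{3/2}$ and $s$ respectively, up to logarithms. Their sampling theorems assume that $\theta$ is drawn from the prior and that the design is nearly orthogonal on sparse vectors. A correlation of $0.1$ between adjacent columns is already excluded.

There is a heuristic reason for the gap between the two lines. A sparse prior charges about $\log p$ for each variable, so a coefficient enters the model by a jump of about $\sqrt{\log p}$ standard errors. Two variables near the threshold then interact with a strength of $\log p$ times their correlation. With many such variables the posterior resembles an Ising model at low temperature.

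We show that this interaction can be removed by the choice of $\mu$, with no loss in the rate. Under a sparse eigenvalue condition with any fixed condition number, our posterior contracts at the rate $s\log p$ and can be sampled in polynomial time in each of three situations (Theorem~\ref{thm:cases}).
\begin{enumerate}[(a)]
\item The signal has moderate size, $\|X\theta\|^2\le s\exp(\sqrt{\log p})$. All its coefficients may lie at the detection threshold. There is no structural assumption on the correlations.
\item The Gram matrix is approximately sparse, and the signal is arbitrary. This covers Gaussian designs with $s\,\mathrm{polylog}(p)$ rows whose covariance matrix is sparse, has a sparse inverse, or decays polynomially away from the diagonal.
\item The sparsity satisfies $\log s\le\sqrt{\log p}$, with no structural assumption on either the correlations or the signal. For larger $s$ the same argument gives the rate $s(\log p+\log^2s)$.
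\end{enumerate}
To our knowledge these are the first exponential weights shown to be both minimax and tractable for such correlated designs without a condition of beta-min type. The temperature in~\eqref{pi} is the Bayesian one. The log-concave aggregate of Dalalyan, Grappin and Paris (2018) needs a much lower temperature, and Castillo et al.\ (2015) showed that its Laplace prior fails at the Bayesian temperature.

Our construction starts from the Hubbard-Stratonovich device, a latent Gaussian vector that makes the coordinates conditionally independent. Bauerschmidt and Bodineau (2019) and Montanari and Wu (2024) exploited the fact that the latent vector is log-concave when the conditional variances are small. For the usual sparse priors those variances can be of order $\log p$. The new idea is to let the size of the jump depend on the latent vector. While the other variables have little effect on variable $j$, its jump is long but its threshold ignores them. When their effect grows, the jump first shrinks to a constant, and only afterwards does the threshold respond. Short jumps are too cheap to offer to all $p$ variables, but few variables ever need one.

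The results have two limitations. They concern a new prior, and say nothing about the weights studied by PY. Also, they do not give the minimax rate when $s$ is a power of $p$, the signal is very strong and the Gram matrix is unstructured, all at once.

\section{Log-concave distributions and their mixing times}\label{sec:lc}

Suppose a random vector $g$ in $\RR^d$ has distribution $\rho$, mean $\bar g$ and density $e^{-\mathcal V}$, with $\nabla^2\mathcal V\succeq\Lambda$ for a fixed positive definite matrix $\Lambda$. By the inequality of Brascamp and Lieb (1976), every exponential tilt of $\rho$ has covariance at most $\Lambda^{-1}$. Two integrations give
\begin{equation}\label{mgf}
\rho\exp\langle v,g-\bar g\rangle\le\exp\left(\tfrac12v^T\Lambda^{-1}v\right)\qquad\text{for all }v\in\RR^d .
\end{equation}
If $\Lambda=\lambda I$ and $\rho'$ is another distribution, with mean $\bar g'$, the variational formula for relative entropy turns~\eqref{mgf} into
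\begin{equation}\label{transport}
\|\bar g'-\bar g\|^2\le (2/\lambda)\,\KL(\rho'\,\|\,\rho).
\end{equation}
If a random vector $\omega$ in $\RR^d$ satisfies $\EE e^{\langle v,\omega\rangle}\le e^{\|v\|^2/2}$ for all $v$, then averaging over $v\sim N(0,2cI)$ gives
\begin{equation}\label{square}
\EE\exp(c\|\omega\|^2)\le(1-2c)^{-d/2}\qquad\text{for }0\le c<1/2 .
\end{equation}

Now suppose $\lambda I\preceq\nabla^2\mathcal V\preceq\lambda' I$. Dwivedi, Chen, Wainwright and Yu (2019) proved that the Metropolis-adjusted Langevin chain, started from a Gaussian centred near the mode, comes within total variation distance $\zeta$ of $\rho$ after a number of steps polynomial in $d$, $\lambda'/\lambda$ and $\log(1/\zeta)$. The mode can be located by gradient descent.

We count operations on real numbers. Summing a one-dimensional discrete Gaussian series, or drawing from the corresponding distribution, counts as one operation.

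\section{Our prior and our sampler}\label{sec:prior}

Write $\Sigma=X^TX$ and $z=X^TY$. For $V\subseteq[p]$, a subscript $V$ denotes a subvector or a principal submatrix, except that $X_V$ consists of the columns in $V$. The prior depends on a constant $\nu\in(0,1/2]$, a maximum model size $k$, a threshold $w$ and a symmetric $p\times p$ matrix $A$. We assume, for every $V$ with $|V|\le3k$, that
\begin{enumerate}[(X1)]
\item $\nu I\preceq\Sigma_V\preceq\frac12I$;
\item $\|\Sigma_V-A_V\|\le w^{-2}$ in operator norm.
\end{enumerate}
The upper bound $1/2$ is a choice of scale for $X$, which does not affect prediction error. The condition number $1/(2\nu)$ is arbitrary. The choice $A=\Sigma$ always satisfies~(X2), and Section~\ref{sec:A} discusses others.

Put $\eta=c_0\nu$ and $\kappa=\eta^2$, where $c_0$ is a small absolute constant. In particular $\kappa\le\nu/32$. The letter $C$ denotes constants that depend only on $\nu$ and may change from line to line. The constants $C_1$ and $C_2$ also depend only on $\nu$, and are chosen large compared with every $C$. We always assume $p\ge2$ and $w\ge C_1\sqrt{\log p}$, so that $w$ is as large as we need.

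\subheading{The latent vectors}
Define $\Gamma=(1-2w^{-2})I-A$ and $\Gamma'=2w^{-2}I+A-\Sigma$. For $|V|\le3k$,
\begin{equation}\label{Gamma}
\Gamma+\Gamma'=I-\Sigma,\qquad
\tfrac14I\preceq\Gamma_V\preceq(1-\nu)I,\qquad
w^{-2}I\preceq\Gamma'_V\preceq3w^{-2}I .
\end{equation}
Let $P_V$ be the joint distribution of independent vectors $x_V\sim N(0,\Gamma_V)$ and $x'_V\sim N(0,\Gamma'_V)$. The full matrices $\Gamma$ and $\Gamma'$ need not be positive definite. However, the $P_V$ have consistent marginals, so we can write $\EE$ for the expectation of anything that involves at most $3k$ coordinates. We call $g=(\Gamma_V^{-1/2}x_V,\,(\Gamma_V')^{-1/2}x'_V)$ the standardized vector. By~\eqref{Gamma} and~(X1),
\begin{equation}\label{standard}
\|x_V\|^2+\|x_V'\|^2\le\|g\|^2,\qquad \|x_V+x_V'\|^2\le(1-\nu)\|g\|^2 .
\end{equation}

\subheading{The slab}
Let $\chi(t)=10t^3-15t^4+6t^5$ on $[0,1]$, with $\chi=0$ to the left and $\chi=1$ to the right. For real $x$ define
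\[
\alpha(x)=\kappa w-(\kappa w-\eta)\,\chi(|x|/w-1),\qquad
h(x)=\int_0^x\chi(|t|/w-2)\,dt .
\]
The jump size $\alpha(x)$ equals $\kappa w$ for $|x|\le w$ and equals $\eta$ for $|x|\ge2w$. The function $h$ vanishes for $|x|\le2w$. We have
\begin{equation}\label{alpha}
|\alpha'|\le2\kappa,\quad|\alpha''|\le6\kappa/w,\quad\alpha'h'=0,\quad
0\le\alpha h'\le\eta,\quad|\alpha h''|\le2\eta/w,
\end{equation}
and also $|x-h(x)|\le3w$.

Let $M_x$ be the measure on $\RR$ with atoms at the points $t=\sigma(\alpha(x)+u)$, for $\sigma=\pm1$ and $u\in\{0,\eta,2\eta,\dots\}$, and with masses
\begin{equation}\label{slab}
M_x\{t\}=\exp\left(xt-\tfrac12t^2-12w|t|+\beta_\sigma(x)\right).
\end{equation}
Here
\[
\beta_\sigma(x)=\alpha(x)\left(6w+\tfrac12\alpha(x)-\sigma(x-h(x))\right),
\qquad\text{so that }0\le\beta_\sigma\le w^2 .
\]

\subheading{The prior and the posterior}
Our prior is
\begin{equation}\label{mu}
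\mu(db)\propto e^{\|Xb\|^2/2}\sum_{|S|\le k}
\EE\Big[\prod_{j\in S}e^{x_j'b_j}M_{x_j}(db_j)\Big]\prod_{j\notin S}\delta_0(db_j).
\end{equation}
It does not involve $Y$. We check in Section~\ref{sec:proofs} that it is proper. Define
\[
Q(f,x)=\int e^{ft}M_x(dt),\qquad F(f,x)=\log(1+Q(f,x)),
\]
and abbreviate $Q(z_j+x_j',x_j)$ to $Q_j$ and $F(z_j+x_j',x_j)$ to $F_j$. The first factor in~\eqref{mu} cancels the quadratic part of the likelihood. The posterior therefore gives the support $S$ the probability $Z^{-1}\EE\prod_{j\in S}Q_j$, where $Z=\sum_{|S|\le k}\EE\prod_{j\in S}Q_j$.

For $|U|\le k$, let $\pi_U$ be $\pi$ conditioned on the support being a subset of $U$. That event has probability $Z_U/Z$, where
\[
Z_U=\EE\exp\Big(\sum\nolimits_{j\in U}F_j\Big).
\]
For $V\supseteq U$ with $|V|\le3k$, let $\rho_U$ have density $Z_U^{-1}\exp(\sum_{j\in U}F_j)$ with respect to $P_V$. These distributions are also consistent as $V$ varies.

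To draw from $\pi_U$, first draw $(x_U,x_U')$ from $\rho_U$. Then draw the $b_j$, for $j\in U$, independently from the normalized versions of $\delta_0(dt)+e^{(z_j+x_j')t}M_{x_j}(dt)$.

\subheading{The sampler}
Like PY, we start from a preliminary estimate $\That$, which is described in Section~\ref{init}. We enlarge it until it carries almost all of the posterior. Put $J=\lceil w^2\rceil$.
\begin{enumerate}[(S1)]
\item Set $U_0=\That$.
\item For $i=0,\dots,J-1$, with $U=U_i$, draw $(x_U,x_U')$ from $\rho_U$. For every $j\in[p]$ compute
\[
\widehat x_j=\Gamma_{j,U}\Gamma_U^{-1}x_U,\qquad \widehat x_j'=\Gamma'_{j,U}(\Gamma_U')^{-1}x_U' .
\]
Form $U_{i+1}$ by adding to $U_i$ each $j$ for which $|z_j+\widehat x_j+\widehat x_j'|>w/2$ (the first test) or $|\widehat x_j|>w/4$ (the second test).
\item Return a draw from $\pi_{U_J}$.
\end{enumerate}
If some $U_i$ has more than $k$ elements the sampler stops and returns zero. Each draw from a $\rho_U$ is made by the Langevin chain in standardized coordinates, with accuracy $\zeta=1/(4p(J+1))$. The \emph{lean} sampler omits the second test.

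\section{Bounds on the risk and the sampling error}\label{sec:theorem}

Define an event and a set of coordinates:
\[
\ee=\left\{\|X^T\epsilon\|_\infty\le w/4\right\},\qquad
\leak=\left\{j\in[p]:|(A\theta)_j|>w/8\right\}.
\]
By~(X1), the event $\ee$ has probability at least $1-2pe^{-w^2/16}$. Nothing else about the noise will be used. The set $\leak$ consists of the coordinates into which the signal leaks. The sampler does not need to know it.

\begin{theorem}\label{thm:main}
Assume (X1) and (X2). Suppose $|\leak|\le L$ and
\begin{equation}\label{choice}
w\ge C_1\left(\sqrt{\log p}+\log(1+L/s)\right),\qquad k\ge C_2sw^2 .
\end{equation}
Then the following assertions hold on the event $\ee$.
\begin{enumerate}[(i)]
\item $\pi\exp(\kappa\|b-\theta\|^2)\le\exp(Csw^2)$. Consequently, for all $t\ge0$,
\[
\pi\{\|b-\theta\|^2>Csw^2+t\}\le e^{-\kappa t},\qquad
\|\bar b-\theta\|^2+\|X\bar b-X\theta\|^2\le Csw^2 .
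\]
\item If $k\ge L+C_2sw^2$, the output of the sampler has a distribution within total variation distance $1/p$ of $\pi$.
\item With no further condition on $k$, the distance for the lean sampler is at most $1/p+C(L+s)e^{-\eta w/2}$.
\end{enumerate}
Each sampler solves one linear program to find $\That$. After that it uses a number of operations polynomial in $n$, $p$, $w$ and $\log(2+\|z\|)$.
\end{theorem}

The bound $sw^2$ can thus be taken of order $s\log p$ whenever $L\le s\exp(\sqrt{\log p})$.

The proof rests on three lemmas, which are proved in Section~\ref{sec:proofs} under the assumptions of the theorem. The first is the reason for the form of the slab. It holds for every $Y$.

\begin{lemma}\label{convex}
Suppose $U\subseteq V$, with $|U|\le k$ and $|V|\le3k$. Let $\mathcal V$ be the negative logarithm of the Lebesgue density of $\rho_U$.
\begin{enumerate}[(i)]
\item In standardized coordinates, $(\nu/2)I\preceq\nabla^2\mathcal V\preceq2I$.
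\item In the coordinates $(x_V,x_V')$, the matrix $\nabla^2\mathcal V$ dominates the diagonal matrix with entries $\nu/2$ for $x_U$, entries $1+\nu$ for $x_{V\setminus U}$, and entries $w^2/6$ for $x_V'$.
\end{enumerate}
\end{lemma}

The second lemma compares $\rho_U$ with a Gaussian centred at the truth. Put $x^*=\Gamma\theta$ and $x'^*=\Gamma'\theta$. By~\eqref{Gamma},
\begin{equation}\label{rstar}
r^*:=z+x^*+x'^*=\theta+X^T\epsilon,\qquad\text{and}\qquad x_j^*=-(A\theta)_j\quad\text{for }j\notin T .
\end{equation}
Let $P_V^*$ be $P_V$ translated by $(x_V^*,x_V'^*)$.

\begin{lemma}\label{normalize}
On $\ee$ there is a number $\Psi$ with the following properties.
\begin{enumerate}[(i)]
\item $Z\,\pi\exp(\kappa\|b-\theta\|^2)\le\exp(\Psi+Csw^2)$.
\item If $|U|\le k$, $V\supseteq U\cup T$ and $|V|\le3k$, then
\[
\KL(P_V^*\,\|\,\rho_U)\le\log Z_U-\Psi+sw^2+\tfrac12\|\theta_{T\setminus U}\|^2 .
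\]
\end{enumerate}
\end{lemma}

The third lemma bounds the mass of all the models that a set $U$ misses. Define $\ell(U)=\log(Z/Z_U)$, so that
\[
\|\pi_U-\pi\|_{\rm TV}=1-e^{-\ell(U)}\le\ell(U).
\]
For each $j\in[p]$ let $m_j(U)=(\bar x_j(U),\bar x_j'(U))$ be the mean of $(x_j,x_j')$ under $\rho_U$. Put $\bar r_j(U)=z_j+\bar x_j(U)+\bar x_j'(U)$ and
\[
q(x)=\begin{cases}e^{-\kappa w^2/2}&\text{if }|x|\le w/2,\\ e^{-\eta w/2}&\text{otherwise.}\end{cases}
\]

\begin{lemma}\label{missing}
If $|U|\le k$ then
\[
\ell(U)\le C\sum_{j\notin U}\left(q(\bar x_j(U))+(|\bar r_j(U)|-w)_+^2\right).
\]
\end{lemma}

We also use two properties of the initializer, which are proved in Section~\ref{init}. On $\ee$,
\begin{equation}\label{That}
|\That|\le Cs,\qquad\|\theta_{T\setminus\That}\|^2\le Csw^2 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Relative entropy is nonnegative, so Lemma~\ref{normalize}(ii) with $U=T$ gives $\log Z\ge\log Z_T\ge\Psi-sw^2$. The first inequality in~(i) now follows from Lemma~\ref{normalize}(i). The others follow from the inequalities of Markov and Jensen, because $\|X(b-\theta)\|\le\|b-\theta\|$ on the support of $\pi$.

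We prove (ii) and (iii) together.

\subheading{The latent means}
Suppose $\That\subseteq U\subseteq U'$ and $|U'|\le k$. Lemma~\ref{normalize}(i) implies $\log Z\le\Psi+Csw^2$. Lemma~\ref{normalize}(ii) and~\eqref{That} then give
\begin{equation}\label{start}
\KL(P_V^*\,\|\,\rho_U)+\ell(U)\le Csw^2 .
\end{equation}
Because $F\ge0$, the density of $\rho_U$ with respect to $\rho_{U'}$ is at most $Z_{U'}/Z_U$. Hence $\KL(\rho_U\,\|\,\rho_{U'})\le\ell(U)-\ell(U')$.

Let $W$ be any set with $|W|\le k$, and take $V=U'\cup T\cup W$. Write $m_j^*=(x_j^*,x_j'^*)$. From Lemma~\ref{convex}(i), \eqref{transport} and~\eqref{standard},
\begin{align}
\sum\nolimits_{j\in W}\|m_j(U)-m_j^*\|^2&\le Csw^2,\label{near}\\
\sum\nolimits_{j\in W}\|m_j(U)-m_j(U')\|^2&\le C\left(\ell(U)-\ell(U')\right).\label{move}
\end{align}
Let $B(U)=\{j:\|m_j(U)-m_j^*\|_\infty>w/16\}$. By~\eqref{near}, a subset of $B(U)$ with at most $k$ elements has at most $Cs$ elements. As $k>Cs$, it follows that $|B(U)|\le Cs$. By~\eqref{rstar} and the definitions of $\ee$ and $\leak$,
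\begin{equation}\label{quiet}
\begin{aligned}
|\bar r_j(U)|&\le3w/8&&\text{for }j\notin T\cup B(U),\\
|\bar x_j(U)|&\le3w/16&&\text{for }j\notin T\cup B(U)\cup\leak .
\end{aligned}
\end{equation}

\subheading{The sizes of the sets}
At a cost of $1/(4p)$ in total variation we may suppose that all the draws are exact. In step~(S2), $\widehat x_j$ is the conditional mean of $x_j$ given $(x_U,x_U')$, under both $P_V$ and $\rho_U$. It therefore has mean $\bar x_j(U)$. It is a linear function of $g$, whose coefficient vector has squared length $\Gamma_{j,U}\Gamma_U^{-1}\Gamma_{U,j}\le\Gamma_{jj}\le1$. Inequality~\eqref{mgf} gives
\[
\rho_U\{|\widehat x_j-\bar x_j(U)|>w/16\}\le2\exp(-\nu w^2/1024).
\]
The same bound holds for $\widehat x_j'$. At a further cost of $4pJe^{-\nu w^2/1024}\le1/(4p)$, we may suppose that all these errors are at most $w/16$ in every round.

By~\eqref{quiet}, the first test can then add only elements of $T\cup B(U_i)$. The second can add only elements of $T\cup B(U_i)\cup\leak$. By induction, every $U_i$ has at most $L+CsJ$ elements, or at most $CsJ$ elements for the lean sampler. In either case the size never exceeds $k$.

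\subheading{The decay of the missing mass}
Write $U=U_i$ and $U'=U_{i+1}$. Put $W=T\cup B(U)\cup B(U')$, which has at most $Cs\le k$ elements, and put $d_j=\|m_j(U)-m_j(U')\|$. Consider any $j\notin U'$.

The first test did not add $j$, so $|\bar r_j(U)|\le5w/8$. Together with~\eqref{quiet} for $U'$, that gives
\[
(|\bar r_j(U')|-w)_+\le2d_j\,\mathbf 1\{j\in W\}.
\]
If the second test is used then $|\bar x_j(U)|\le5w/16$. In that case $|\bar x_j(U')|>w/2$ forces $\bar x_j$ to have moved by more than $3w/16$, which implies $j\in W$ and $d_j\ge1$. Thus
\[
q(\bar x_j(U'))\le e^{-\kappa w^2/2}+d_j^2\,\mathbf 1\{j\in W\}.
\]
For the lean sampler we use~\eqref{quiet} instead, to get
\[
q(\bar x_j(U'))\le e^{-\kappa w^2/2}+e^{-\eta w/2}\,\mathbf 1\{j\in W\cup\leak\}.
\]

Lemma~\ref{missing} and~\eqref{move} now show that
\[
\ell(U')\le C\left(\ell(U)-\ell(U')\right)+\gamma .
\]
Here $\gamma=Cpe^{-\kappa w^2/2}$, with an extra term $C(L+s)e^{-\eta w/2}$ for the lean sampler. Equivalently, $\ell(U')-\gamma\le\frac{C}{C+1}(\ell(U)-\gamma)$. Starting from~\eqref{start}, we obtain
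\[
\ell(U_J)\le\gamma+Csw^2e^{-w^2/C}.
\]
For large $C_1$ the right-hand side is at most $1/(2p)$, apart from the extra term. Assertions (ii) and (iii) follow.

\subheading{The running time}
There are at most $J+1$ runs of the Langevin chain. By Lemma~\ref{convex}(i), each has dimension at most $2p$ and condition number at most $4/\nu$. The function $F$ is even, so $\nabla F(0,0)=0$, and Lemma~\ref{one}(i) below bounds its Hessian. Hence $\|\nabla\mathcal V(0)\|\le Cw^2\|z\|$, and the cost of locating the mode depends on $z$ only through $\log(2+\|z\|)$. The remaining steps are linear algebra and one-dimensional draws.
\end{proof}

\section{Proofs of the lemmas}\label{sec:proofs}

All three lemmas reduce to facts about a single coordinate. Define
\[
\psi(r)=\max_t\left(rt-\tfrac12t^2-12w|t|\right)=\tfrac12(|r|-12w)_+^2 .
\]
The function $\psi$ is convex. Its derivative $\psi'(r)$ is the maximizing $t$. The derivative is $1$-Lipschitz and satisfies $|\psi'(r)-r|\le12w$.

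\begin{lemma}\label{one}
The following inequalities hold for all real $f$ and $x$, with $r=f+x$.
\begin{enumerate}[(i)]
\item The second derivative $\ddot F$ of $F$ in a direction $(\dot f,\dot x)$ satisfies
\[
|\ddot F|\le(1+\nu/2)\,\dot x^2+(w^2/6)\,\dot f^2 .
\]
\item $Q(f,x)\ge\exp(\psi(r)-w^2)$.
\item For every real $a$,
\[
e^{\kappa a^2}+\int e^{ft+\kappa(t-a)^2}M_x(dt)\le\exp\left(\psi(r)+2\kappa(\psi'(r)-a)^2+2w^2\right).
\]
\item For every real $x_0$,
\[
\int e^{ft+\kappa t^2}M_x(dt)\le C\,q(x_0)\exp\left((\tfrac12+5\kappa)(|r|-w)_+^2+2\kappa(x-x_0)^2\right).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\alpha$ for $\alpha(x)$, and define
\[
G_\sigma=\sigma(f+h(x))-6w,\qquad H_\sigma=\sigma r-12w-\alpha .
\]
Then $G_1+G_{-1}=-12w$ and $3w\le G_\sigma-H_\sigma\le10w$. Substitution of $t=\sigma(\alpha+u)$ into~\eqref{slab} gives
\begin{equation}\label{split}
e^{ft}M_x\{t\}=\exp\left(\alpha G_\sigma+H_\sigma u-\tfrac12u^2\right).
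\end{equation}
Thus $Q=e^{E_1}+e^{E_{-1}}$, where
\[
E_\sigma=\alpha G_\sigma+\phi(H_\sigma),\qquad
\phi(H)=\log\sum_{u\in\{0,\eta,2\eta,\dots\}}e^{Hu-u^2/2}\ \ge0 .
\]

\subheading{Proof of (i)}
In this part $O(\cdot)$ hides absolute constants. The symbol $o(1)$ denotes a quantity that tends to zero as $w\to\infty$ with $\eta$ fixed, uniformly in $f$ and $x$.

The derivatives $\phi'(H)$ and $\phi''(H)$ are the mean and variance of $u$ under weights proportional to $e^{Hu-u^2/2}$. We claim that $(u-\max(H,0))^2$ has mean at most $1+O(\eta)$. For $H\ge0$ this mean is a ratio of two Riemann sums with mesh $\eta$. The integrands have bounded variation, so the sums are within $O(\eta)$ of
\[
\int_{-H}^\infty t^2e^{-t^2/2}\,dt\qquad\text{and}\qquad\int_{-H}^\infty e^{-t^2/2}\,dt .
\]
The second integral is greater than $1$, and it exceeds the first by $He^{-H^2/2}\ge0$. For $H<0$ the claim follows because the mean of $u^2$ increases with $H$. Therefore
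\begin{equation}\label{phi}
0\le\phi''\le1+O(\eta),\qquad\phi'(H)=\max(H,0)+O(1).
\end{equation}
For $H\le-w$, each of $\phi$, $\phi'$ and $\phi''$ is at most $\sum_{u>0}(1+u^2)e^{-wu}=o(1)$.

Use dots for derivatives in the direction $(\dot f,\dot x)$. We have $\dot H_\sigma=\sigma\dot f+(\sigma-\alpha')\dot x$. Because $\alpha'h'=0$,
\begin{align*}
\dot E_\sigma&=\alpha'G_\sigma\dot x+\sigma\alpha(\dot f+h'\dot x)+\phi'(H_\sigma)\dot H_\sigma,\\
\ddot E_\sigma&=\phi''(H_\sigma)\dot H_\sigma^2+2\sigma\alpha'\dot x\dot f
+\left(\alpha''(G_\sigma-\phi'(H_\sigma))+\sigma\alpha h''\right)\dot x^2 .
\end{align*}
Put $p_\sigma=e^{E_\sigma}/(1+Q)$. Then $\ddot F$ equals $\sum_\sigma p_\sigma\ddot E_\sigma$ plus the variance of $\sum_\sigma I_\sigma\dot E_\sigma$, where the $I_\sigma$ are indicators of disjoint events with probabilities $p_\sigma$. It follows that
\[
|\ddot F|\le K_1+K_{-1},\qquad K_\sigma:=p_\sigma|\ddot E_\sigma|+2p_\sigma(1-p_\sigma)\dot E_\sigma^2 .
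\]

By symmetry suppose $G_1\ge G_{-1}$. Then $G_{-1}\le-6w$ and $H_{-1}\le-9w$, so $p_{-1}\le e^{E_{-1}}\le2e^{-\eta|G_{-1}|}$. Both $|\ddot E_{-1}|$ and $\dot E_{-1}^2$ are $O(G_{-1}^2)(\dot x^2+\dot f^2)$. Hence $K_{-1}=o(1)(\dot x^2+\dot f^2)$. Moreover,
\begin{equation}\label{on}
1-p_1\le(1+e^{E_{-1}})e^{-E_1}\le2e^{-\eta G_1}\qquad\text{if }G_1\ge0 .
\end{equation}
To bound $K_1$ we consider two cases.

Suppose first that $H_1>-w$, so that $G_1>2w$. By~\eqref{phi}, $\dot E_1^2=O(G_1^2)(\dot x^2+\dot f^2)$. By~\eqref{on}, the second term of $K_1$ is then $o(1)(\dot x^2+\dot f^2)$. Inequality~\eqref{phi} also gives $G_1-\phi'(H_1)=O(w)$. Using~\eqref{alpha} we get
\begin{align*}
|\ddot E_1|&\le(1+O(\eta))\left((1+2\kappa)|\dot x|+|\dot f|\right)^2+(O(\kappa)+o(1))(\dot x^2+\dot f^2)\\
&\le(1+O(\eta)+o(1))\,\dot x^2+O(1/\eta)\,\dot f^2 .
\end{align*}

Suppose next that $H_1\le-w$, so that $G_1\le9w$. If $G_1<0$ then $p_1\le2e^{\eta G_1}$. With~\eqref{on}, this gives $p_1|G_1|=O(w)$ and $p_1(1-p_1)\le2e^{-\eta|G_1|}$. The first of these bounds implies
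\[
p_1|\ddot E_1|\le(O(\kappa)+o(1))(\dot x^2+\dot f^2).
\]
The second implies $p_1(1-p_1)G_1^2=O(\eta^{-2})$. Since $\alpha h'\le\eta$ and $\alpha\le\kappa w$,
\[
p_1(1-p_1)\dot E_1^2\le\left(O(\kappa^2/\eta^2+\eta^2)+o(1)\right)\dot x^2+O(\kappa^2w^2)\,\dot f^2 .
\]
This last bound is the purpose of the construction. The long jump contributes a large variance only in the $f$ direction.

Recall that $\kappa=\eta^2$. In both cases we have shown that
\[
|\ddot F|\le(1+O(\eta)+o(1))\,\dot x^2+O(\eta^4w^2+1/\eta)\,\dot f^2 .
\]
Choose $c_0$ small and then $C_1$ large to obtain~(i).

\subheading{Proof of (ii) and (iii)}
For (ii), keep a single atom in~\eqref{slab} and use $\beta_\sigma\ge0$. If $|r|>12w$, there is an atom with the sign of $r$ within distance $\kappa w$ of $\psi'(r)$. It contributes at least $\exp(\psi(r)-\kappa^2w^2/2)$. If $|r|\le12w$ then $\psi(r)=0$, and one of the atoms $\pm\alpha$ contributes at least $\exp(-13\kappa w^2)$.

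For (iii), strong concavity gives
\[
rt-\tfrac12t^2-12w|t|\le\psi(r)-\tfrac12(t-\psi'(r))^2
\]
for all $t$, including $t=0$. Combine this with $\beta_\sigma\le w^2$ and with $(t-a)^2\le2(t-\psi'(r))^2+2(\psi'(r)-a)^2$. What remains is bounded by the sum of $\exp(-(t-\psi'(r))^2/4)$ over zero and the atoms, which is at most $C\le e^{w^2}$.

\subheading{Proof of (iv)}
Start from~\eqref{split}. We have $\kappa t^2\le2\kappa\alpha^2+2\kappa u^2\le\alpha w/2+2\kappa u^2$. Also $G_\sigma\le|r|-3w$, so that
\[
\alpha G_\sigma\le-\alpha w+\kappa w(|r|-2w)_+\le-\alpha w+\kappa(|r|-w)_+^2 .
\]
Since $H_\sigma\le(|r|-w)_+$, completing the square gives
\[
\sum_u\exp\left(H_\sigma u-(\tfrac12-2\kappa)u^2\right)\le C\exp\left((\tfrac12+4\kappa)(|r|-w)_+^2\right).
\]
It remains to check that $e^{-\alpha w/2}\le q(x_0)\exp(2\kappa(x-x_0)^2)$. If $|x_0|>w/2$, this holds because $\alpha\ge\eta$. If $|x_0|\le w/2$, then either $|x|\le w$ and $\alpha=\kappa w$, or else $2\kappa(x-x_0)^2\ge\kappa w^2/2$.
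\end{proof}

\begin{proof}[Proof of Lemma~\ref{convex}]
Up to a constant, $\mathcal V=\frac12\|g\|^2-\sum_{j\in U}F_j$. By Lemma~\ref{one}(i) and~\eqref{Gamma}, the second derivative of the sum in a direction $(\dot x,\dot x')$, with standardized form $\dot g$, has absolute value at most
\[
(1+\nu/2)\|\dot x_U\|^2+(w^2/6)\|\dot x_U'\|^2\le(1-\nu/2)\|\dot g\|^2 .
\]
That proves (i). For (ii), subtract the left-hand side from the lower bound $\|\dot g\|^2\ge(1+\nu)\|\dot x_V\|^2+(w^2/3)\|\dot x_V'\|^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{normalize}]
Put $D=\frac12\theta^T(I-\Sigma)\theta$ and $\Psi=\sum_{j\in T}\psi(r_j^*)-D$.

For $V\supseteq T$ we have $\KL(P_V^*\,\|\,P_V)=D$, and so
\[
\KL(P_V^*\,\|\,\rho_U)=D+\log Z_U-\sum\nolimits_{j\in U}P_V^*F_j .
\]
Every $F_j$ is nonnegative. For $j\in U\cap T$, Lemma~\ref{one}(ii) and Jensen's inequality give $P_V^*F_j\ge\psi(r_j^*)-w^2$. For $j\in T\setminus U$ we have $\psi(r_j^*)\le\theta_j^2/2$ on $\ee$. Assertion (ii) follows.

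For (i), group the supports $S$ according to $R=S\setminus T$. The left-hand side of (i) is at most
\[
\sum_{R\subseteq T^c,\ |R|\le k}\EE\Big[\prod_{j\in T}\Big(e^{\kappa\theta_j^2}+\int e^{f_jt+\kappa(t-\theta_j)^2}M_{x_j}(dt)\Big)
\prod_{j\in R}\int e^{f_jt+\kappa t^2}M_{x_j}(dt)\Big],
\]
where $f_j=z_j+x_j'$. Fix $R$, take $V=T\cup R$, and write $\delta=x+x'$. Use the Gaussian translation formula
\[
\EE\,\Phi(x,x')=e^{-D}\,\EE\left[\Phi(x^*+x,\,x'^*+x')\,e^{-\langle\theta,\delta\rangle}\right].
\]
After the translation, the variable $r$ of Lemma~\ref{one} takes the value $r_j=r_j^*+\delta_j$.

For $j\in T$ we have $|\psi'(r_j^*)-\theta_j|\le13w$. Therefore
\[
\psi(r_j)-\theta_j\delta_j\le\psi(r_j^*)+13w|\delta_j|+\tfrac12\delta_j^2,\qquad
|\psi'(r_j)-\theta_j|\le13w+|\delta_j| .
\]
By Lemma~\ref{one}(iii), the factor for $j$, multiplied by $e^{-\theta_j\delta_j}$, is at most
\[
\exp\left(\psi(r_j^*)+Cw^2+(\tfrac12+5\kappa)\delta_j^2\right).
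\]
For $j\in R$ we have $(|r_j|-w)_+\le|\delta_j|$, and we apply Lemma~\ref{one}(iv) with $x_0=x_j^*$. The term for $R$ is thus at most
\[
e^{\Psi+Csw^2}\prod_{j\in R}\left(Cq(x_j^*)\right)\ \EE\exp\left((\tfrac12+5\kappa)\|\delta_V\|^2+2\kappa\|x_V\|^2\right).
\]
By~\eqref{standard} and $\kappa\le\nu/32$, the last exponent is at most $(\frac12-\frac\nu4)\|g\|^2$. The expectation is then at most $(2/\nu)^{s+|R|}$.

Summing over $R$ gives the bound $\exp(\Psi+Csw^2+C\sum_{j\notin T}q(x_j^*))$. Finally, by~\eqref{rstar} and~\eqref{choice},
\[
\sum\nolimits_{j\notin T}q(x_j^*)\le pe^{-\kappa w^2/2}+Le^{-\eta w/2}\le1+s .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{missing}]
Group the supports according to $R=S\setminus U$, to get
\[
Z/Z_U\le\sum_{R\subseteq U^c,\ |R|\le k}\rho_U\prod_{j\in R}Q_j .
\]
Drop the argument $U$ from the means. Put $v_j=(|\bar r_j|-w)_+$, and define
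\[
\omega_j=\left(\sqrt{1+\nu}\,(x_j-\bar x_j),\ w(x_j'-\bar x_j')/\sqrt6\right).
\]
Apply Lemma~\ref{one}(iv) with $x_0=\bar x_j$, together with
\[
(|z_j+x_j+x_j'|-w)_+^2\le(1+\kappa)(x_j-\bar x_j)^2+Cv_j^2+C(x_j'-\bar x_j')^2 .
\]
The result is
\begin{align*}
Q_j&\le Cq(\bar x_j)\exp\left(Cv_j^2+(\tfrac12+8\kappa)(x_j-\bar x_j)^2+C(x_j'-\bar x_j')^2\right)\\
&\le Cq(\bar x_j)\exp\left(Cv_j^2+c\|\omega_j\|^2\right),
\qquad\text{where }c=\frac{1+\nu/2}{2(1+\nu)}<\frac12 .
\end{align*}
The second line uses $\kappa\le\nu/32$ and the fact that $w$ is large.

By Lemma~\ref{convex}(ii) with $V=U\cup R$, and by~\eqref{mgf}, the vector $(\omega_j)_{j\in R}$ satisfies the hypothesis of~\eqref{square} under $\rho_U$. Hence
\[
\rho_U\prod_{j\in R}Q_j\le\prod_{j\in R}Cq(\bar x_j)e^{Cv_j^2}.
\]
Summing over $R$, we conclude that
\[
Z/Z_U\le\prod_{j\notin U}\left(1+Cq(\bar x_j)e^{Cv_j^2}\right)
\le\exp\Big(C\sum_{j\notin U}\left(q(\bar x_j)+v_j^2\right)\Big).\qedhere
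\]
\end{proof}

\begin{proof}[Proof that $\mu$ is proper]
Fix $S$, the signs $\sigma_j$ and the lattice points $u_j$. Let $\varphi$ be the density of $\delta=x_S+x_S'\sim N(0,I-\Sigma_S)$. For $b\in\RR^S$,
\[
\varphi(\delta)\exp\left(\langle\delta,b\rangle-\tfrac12b^T(I-\Sigma_S)b\right)=\varphi(\delta-(I-\Sigma_S)b).
\]
The corresponding contribution to the total mass in~\eqref{mu} is therefore at most
\[
e^{kw^2-12w\|u\|_1}\int\sup_b\varphi(\delta-(I-\Sigma_S)b)\,d\delta ,
\]
with the supremum taken over the box $\{b:|b_j-\sigma_ju_j|\le w\text{ for all }j\}$. The integral is finite. By translation, it does not depend on $u$. The sum over $u$ converges, and there are only finitely many choices of $S$ and the signs.
\end{proof}

\section{Choice of the matrix $A$}\label{sec:A}

To apply Theorem~\ref{thm:main} we need an $A$ for which the set $\leak$ is not too large. The next theorem gives the precise form of the three claims in Section~\ref{intro}.

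\begin{theorem}\label{thm:cases}
Let $1\le\Delta\le\exp(\sqrt{\log p})$. Put $w=3C_1\sqrt{\log p}$ and $k=\lceil s(\Delta+C_2w^2)\rceil$, and assume~(X1). Suppose that one of the following holds.
\begin{enumerate}[(a)]
\item $A=\Sigma$ and $\|X\theta\|^2\le s\Delta$.
\item $A$ satisfies (X2) and has at most $\Delta$ nonzero entries in each column.
\end{enumerate}
Then, on $\ee$, the bounds of Theorem~\ref{thm:main}(i) hold with $sw^2$ of order $s\log p$, and the sampler has total variation error at most $1/p$.
\begin{enumerate}
\item[(c)] Alternatively, put $w=C_3(\sqrt{\log p}+\log s)$ and $k=\lceil C_2sw^2\rceil$, for a large $C_3$ that depends only on $\nu$. Assume (X1), and assume that its upper bound holds for all $|V|\le\lceil9k^2w^4\rceil$. Define
\[
A_{ij}=\Sigma_{ij}\mathbf 1\{|\Sigma_{ij}|>1/(3kw^2)\}.
\]
Then, on $\ee$ and for every $s$-sparse $\theta$, the bounds of Theorem~\ref{thm:main}(i) hold with $sw^2$ of order $s(\log p+\log^2s)$. The lean sampler has error at most $1/p+\exp(-\sqrt{\log p})$.
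\end{enumerate}
\end{theorem}

\begin{proof}
For (a) and (b) it suffices to show that $|\leak|\le s\Delta$, because $\log(1+\Delta)\le2\sqrt{\log p}$. In case (b) the vector $A\theta$ has at most $s\Delta$ nonzero entries. In case (a), each $W\subseteq\leak$ with $|W|\le k$ satisfies
\[
|W|w^2/64\le\|X_W^TX\theta\|^2\le s\Delta/2 .
\]
Thus $|W|\le s\Delta<k$, which forces $|\leak|\le s\Delta$.

In case (c), the entries of $\Sigma-A$ are at most $1/(3kw^2)$ in absolute value, which implies~(X2). Put $\Delta'=\lceil9k^2w^4\rceil$. If column $i$ of $A$ were nonzero on a set $W$ of size $\Delta'$, we would have $1<\|X_W^TX_i\|^2\le1/4$. So we may take $L=s\Delta'$, which is of order $s^3w^8$. For large $C_3$, condition~\eqref{choice} holds and $C(L+s)e^{-\eta w/2}\le\exp(-\sqrt{\log p})$.
\end{proof}

Case (b) contains the standard correlated random designs. Suppose the rows of $X$ are independent $N(0,\Sigma_0/n)$, where $\Sigma_0$ has eigenvalues in $[2\nu,1/4]$. Suppose $\|\Sigma_0-A\|\le1/(2w^2)$ for a symmetric $A$ with at most $\Delta$ nonzero entries per column. The singular value bounds for Gaussian matrices (Vershynin 2012, Corollary~5.35) and a union bound show that, for $n\ge k\log p$,
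\[
\max_{|V|\le3k}\|\Sigma_V-(\Sigma_0)_V\|=O\left(\sqrt{k\log p/n}\right)
\]
with probability at least $1-1/p$. Conditions (X1) and (X2) therefore hold once $n$ exceeds a constant multiple of $s(\Delta+\log p)\log^3p$.

In each of the following examples $\Delta$ is at most a power of $\log p$.
\begin{enumerate}[(E1)]
\item If $\Sigma_0$ has a bounded number of nonzero entries per column, take $A=\Sigma_0$.
\item If $|(\Sigma_0)_{ij}|=O(|i-j|^{-1-a})$ for some $a>0$, keep a band of width $O(w^{2/a})$.
\item If $\Sigma_0^{-1}$ has at most $d$ nonzero entries per column, with $d$ fixed, truncate the series $\Sigma_0=2\nu\sum_{i\ge0}(I-2\nu\Sigma_0^{-1})^i$ after $C\log w$ terms. Then $\Delta\le d^{C\log w}$.
\end{enumerate}

\section{The initializer}\label{init}

Any $\That$ that satisfies~\eqref{That} will do. For completeness we verify~\eqref{That} for a thresholded version of the Dantzig selector, by the standard argument of Cand\`es and Tao (2007). Let $\widehat\theta$ minimize $\|b\|_1$ subject to $\|z-\Sigma b\|_\infty\le w/4$. This is a linear program. Define $\That=\{j:|\widehat\theta_j|>w\}$.

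\begin{lemma}
If (X1) holds and $k\ge64s/\nu$, then~\eqref{That} holds on $\ee$.
\end{lemma}

\begin{proof}
Put $v=\widehat\theta-\theta$. On $\ee$ the vector $\theta$ is feasible. Hence $\|v\|_1\le2\|v_T\|_1\le2\sqrt s\,\|v\|$ and $\|\Sigma v\|_\infty\le w/2$. It follows that $\|Xv\|^2\le w\sqrt s\,\|v\|$.

Split $v$ into blocks $v^{(1)},v^{(2)},\dots$ of $k$ coordinates each, in order of decreasing magnitude. Then $\sum_{i\ge2}\|v^{(i)}\|\le\|v\|_1/\sqrt k$. Applying (X1) to each block gives
\[
\|Xv\|\ge\sqrt\nu\,\|v\|-2\|v\|_1/\sqrt k\ge\tfrac12\sqrt\nu\,\|v\| .
\]
Therefore $\|v\|\le4w\sqrt s/\nu$. Finally, $|\That|\le s+\|v\|^2/w^2$ and $\|\theta_{T\setminus\That}\|\le w\sqrt s+\|v\|$.
\end{proof}

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
\item Bauerschmidt, R. and T. Bodineau (2019). A very simple proof of the LSI for high temperature spin systems. \emph{J. Funct. Anal.} 276.
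\item Brascamp, H. J. and E. H. Lieb (1976). On extensions of the Brunn-Minkowski and Pr\'ekopa-Leindler theorems. \emph{J. Funct. Anal.} 22.
\item Cand\`es, E. and T. Tao (2007). The Dantzig selector: statistical estimation when $p$ is much larger than $n$. \emph{Ann. Statist.} 35.
\item Castillo, I., J. Schmidt-Hieber and A. van der Vaart (2015). Bayesian linear regression with sparse priors. \emph{Ann. Statist.} 43.
\item Dalalyan, A. S., E. Grappin and Q. Paris (2018). On the exponentially weighted aggregate with the Laplace prior. \emph{Ann. Statist.} 46.
\item Dwivedi, R., Y. Chen, M. J. Wainwright and B. Yu (2019). Log-concave sampling: Metropolis-Hastings algorithms are fast. \emph{J. Mach. Learn. Res.} 20.
\item Kumar, S., P. Sarkar, K. Tian and Y. Zhu (2025). Spike-and-slab posterior sampling in high dimensions. arXiv:2503.02798.
\item Kumar, S., P. Sarkar, K. Tian and Y. Zhu (2026). High-magnetization sampling at low temperatures: Ising models and Bayesian sparse linear regression. arXiv:2609.08873.
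\item Lee, I., X. Xu and Y. Chi (2026). Diffusion models are provably efficient priors for sparse recovery. arXiv:2611.24602.
\item Montanari, A. and Y. Wu (2024). Provably efficient posterior sampling for sparse linear regression via measure decomposition. arXiv:2406.19550.
\item Pollard, D. and D. Yang (2019). Rapid mixing of a Markov chain for an exponentially weighted aggregation estimator. arXiv:1909.11773.
\item Raskutti, G., M. J. Wainwright and B. Yu (2011). Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. \emph{IEEE Trans. Inform. Theory} 57.
\item Rigollet, P. and A. B. Tsybakov (2012). Sparse estimation by exponential weighting. \emph{Statist. Sci.} 27.
\item Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In \emph{Compressed Sensing: Theory and Applications}. Cambridge University Press.
\item Yang, Y., M. J. Wainwright and M. I. Jordan (2016). On the computational complexity of high-dimensional Bayesian variable selection. \emph{Ann. Statist.} 44.
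\item Zhou, Q., J. Yang, D. Vats, G. O. Roberts and J. S. Rosenthal (2022). Dimension-free mixing for high-dimensional Bayesian variable selection. \emph{J. R. Stat. Soc. B} 84.
\end{list}}

\end{document}
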